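# Robust Control with Independent Disturbances: Long-Run Values and the Common Support Condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study maxmin control of a system driven by independent observed disturbances. Their laws are unknown, belong to a set $B$, and may change arbitrarily over time. Nature fixes them in advance, so the usual optimality equation does not apply. For a finite disturbance space and closed $B$, we prove that the normalized finite-horizon and discounted values converge in every finite system if and only if all laws in $B$ have the same support. Convergence follows from a theorem for Borel spaces and unbounded payoffs. That theorem assumes moment and drift bounds, mixing within each regime of the system, and a bounded expected number of irreversible moves. In finite systems with common support, the controller can guarantee the limit without knowing the horizon if the initial state is recurrent. This can fail for other initial states.

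**Keywords** Zero-sum stochastic games · Robust control · Independent disturbances · Limit value

## 1 Introduction

This paper concerns the long-run control of the system

$$x_{t+1}=\Psi(x_t,a_t,\xi_t),\qquad t=0,1,\dots,\tag{1}$$

where the disturbances $\xi_t$ are independent and the law $b_t$ of $\xi_t$ is an unknown element of a set $B$. The controller observes past disturbances and maximizes his payoff against the worst sequence $\{b_t\}$.

This model was considered by González-Trejo et al. [7] and by Jaśkiewicz and Nowak [12, Sect. 4], who apply it to economic growth. They embed it in a game where nature chooses $b_t$ after seeing the history. Dynamic programming then applies, but the disturbances are no longer independent, and the resulting value is only a lower bound (Example 1). The product form of the ambiguity set is also discussed by Shapiro and Li [16]. For the limiting average payoff, [12, Sect. 7] relies on ergodicity. We ask when the problem with truly independent disturbances has a long-run value if the system is not ergodic.

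The robust control literature mainly treats two other opponents. One chooses transition laws separately at different states [8, 11]. The other keeps one model forever; for that case Wang and Si [21] obtain average optimality under weak communication. Our opponent changes her law freely but observes nothing. Each player therefore has private information, and the theorem of Mertens and Neyman [14] does not apply. Limit values in games with hidden states are known, for example, when an informed player controls the transitions [15], under a Doeblin condition [4], and in variants of the Big Match [17, 18]. In general they need not exist, as Ziliotto [22] showed. Here both players affect the transitions, and the controller's decisions may be irreversible.

Our main result, Theorem 2, settles the question for finite systems. Let the disturbance space be finite and $B$ be closed. If all laws in $B$ have the same support, the finite-horizon and discounted values converge to a common limit in every finite system. If two supports differ, there is a finite system whose values oscillate over almost the whole range of payoffs. Thus mutual absolute continuity of the competing one-period laws, a familiar requirement in robust macroeconomics [10], is exactly the condition needed.

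Convergence is deduced from Theorem 1, which allows Borel spaces and unbounded payoffs under moment, drift and regime conditions. Theorem 3 gives strategies independent of the horizon in finite systems with common support and a recurrent initial state.

The proof of convergence uses no optimality equation. We show that the controller can stretch a good strategy for one long horizon over any much longer horizon. He advances that strategy only in a few secretly chosen blocks of periods. In the other blocks he rehearses its next part and omits irreversible moves. Nature cannot tell the two kinds of block apart, so they yield nearly the same payoff. Hiding important periods at random positions is a known device in online learning [2]. The additional difficulty here is that the state of the system must be restored before each rehearsal.

Section 2 contains preliminaries and Sect. 3 treats Borel models. Section 4 gives the characterization for finite models, and Sect. 5 deals with an unknown horizon.

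## 2 Preliminaries

For a Borel space $Y$, let $P(Y)$ be the set of probability measures on $Y$, and put $\|p-p'\|=\sup_D|p(D)-p'(D)|$. We use the chain rule and convexity of the relative entropy $R$, together with

$$2\|p-p'\|^2\le R(p\,\|\,p')\le\chi^2(p\,\|\,p'):=\int (dp/dp'-1)^2\,dp'.$$

Densities and conditional laws that depend on a Borel parameter are taken jointly measurable.

A *profile* is a bounded non-increasing probability density $g$ on $[0,\infty)$. At horizon $\tau\ge1$, period $t$ has weight $g(t/\tau)/\tau$. These weights sum to a number in $[1,1+g(0)/\tau]$.

We divide time into random *blocks*. Let $\chi_1,\chi_2,\dots$ be independent Bernoulli variables with parameter $\eta$. Block $0$ starts at period $0$, and a new block starts at each $t$ with $\chi_t=1$. Let $T_j$ be the first period of block $j$, and $j(t)$ the number of the block containing $t$. The block lengths are independent and geometric with mean $1/\eta$.

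**Lemma 1** *For each profile $g$ there is a function $e_g$, with $e_g(M)\to0$ as $M\to\infty$, that has the following property. Let $\tau\ge M$ and $\eta=M/\tau$. Let $u_t\in[0,1]$ be random variables such that $\chi_{t+1}$ is independent of $(u_t,\chi_1,\dots,\chi_t)$. Put $U_j=u_{T_{j+1}-1}$. Then*

$$\Big|\sum_{t\ge0}\frac{g(t/\tau)}{\tau}Eu_t-\sum_{j\ge0}\frac{g(j/M)}{M}EU_j\Big|\le e_g(M).$$

*Proof* The second sum equals

$$M^{-1}E\sum_tg(j(t)/M)u_t\chi_{t+1}=\tau^{-1}E\sum_tg(j(t)/M)u_t.$$

It therefore suffices to show that $G_1(s)=g(\lfloor s\tau\rfloor/\tau)$ and $G_2(s)=g(j(\lfloor s\tau\rfloor)/M)$ tend to $g(s)$ in $L^1(ds\otimes P)$ along any sequence with $\tau\ge M\to\infty$.

The variable $j(\lfloor s\tau\rfloor)/M$ has mean $\lfloor s\tau\rfloor/\tau$ and variance at most $s/M$. Hence both functions converge in probability at the continuity points of $g$. Their integrals are Riemann sums of $g$ and tend to $1$. Scheffé's lemma completes the proof. □

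## 3 Maxmin Control Problems with Independent Disturbances

The model consists of the following objects.

(A1) $X$, $A$ and $S$ are Borel spaces of *states*, *actions* and *disturbances*. The set $K\subset X\times A$ of admissible pairs is Borel and contains the graph of a Borel map.

(A2) The *system function* $\Psi:K\times S\to X$ and the *payoff* $u:K\times S\to\mathbb R$ are Borel.

(A3) $B\subset P(S)$ is non-empty.

A *strategy* $\pi$ of the controller selects an admissible $a_t$ by a stochastic kernel from the history $h_t=(x_0,a_0,\xi_0,\dots,x_t)$. We also describe strategies using private random variables; by conditioning, this does not enlarge the class. Nature chooses a sequence $\gamma=\{b_t\}$ in $B$, which is not observed. The disturbance $\xi_t$ has law $b_t$ and is independent of $(h_t,a_t)$. Define

$$J^g_\tau(x,\pi,\gamma)=\frac1\tau\sum_{t\ge0}g(t/\tau)E_x^{\pi\gamma}u(x_t,a_t,\xi_t),\qquad v^g_\tau(x)=\sup_\pi\inf_\gamma J^g_\tau(x,\pi,\gamma).$$

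For $g=1_{[0,1)}$ and $\tau=n$ we obtain the $n$-stage average payoff $J_n$ and its value $v_n$. For $g(s)=e^{-s}$ and $\beta=e^{-1/\tau}$ we obtain, up to a factor tending to $1$, the value $v_\beta$ of the normalized discounted payoff $(1-\beta)\sum_t\beta^tEu(x_t,a_t,\xi_t)$.

*Example 1* Let $X=S=\{0,1\}$, $x_{t+1}=\xi_t$ and $u=1_{\{\xi_t=x_t\}}$. Suppose that $p_t=P(\xi_t=1)$ may be any number in $[1/4,3/4]$. A nature that sees $x_t$ holds the payoff to $1/4$. With independent disturbances the expected payoff at $t\ge1$ is $1/2+2(p_t-1/2)(p_{t-1}-1/2)$, so $v_n\to3/8$. If nature must keep $p_t$ constant, the limit is $1/2$.

We impose two moment conditions.

(M1) There are $m\in P(S)$ and $C\ge1$ such that each $b\in B$ is equivalent to $m$ and $\ell_b=db/dm$ satisfies $\int(\ell_b^4+\ell_b^{-2})\,dm\le C$.

(M2) There are a Borel function $\omega:X\to[1,\infty)$ and constants $\lambda\in(0,1)$, $\kappa>0$ such that, for all $(x,a)\in K$ and $b\in B$,

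$$\int\omega(\Psi(x,a,s))\,b(ds)\le\lambda\omega(x)+\kappa,\qquad\int u(x,a,s)^2\,b(ds)\le\omega(x).$$

Note that $\int\ell_b^2\,dm\le C$ and $\int\ell_b^{-1}dm\le C$. Moreover, under all strategies,

$$E\omega(x_t)\le W:=\omega(x_0)+\kappa/(1-\lambda).\tag{2}$$

Let $q(\cdot|x,a)$ be the law of $\Psi(x,a,\xi)$ when $\xi$ has law $m$. The next conditions describe the regimes of the system.

(R1) There are Borel sets $X^\circ\subset X$ and $K^\circ\subset K\cap(X^\circ\times A)$, and a Borel map $\zeta$ from $X^\circ$ to a Borel space, such that $q(\cdot|x,a)$ is concentrated on $\{y\in X^\circ:\zeta(y)=\zeta(x)\}$ for each $(x,a)\in K^\circ$. There is also a stationary randomized strategy $\varphi$ that uses only pairs in $K^\circ$ at states in $X^\circ$.

We call $\zeta(x)$ the *regime* of $x$, and write $x\sim y$ if $x,y\in X^\circ$ and $\zeta(x)=\zeta(y)$. Pairs in $K^\circ$ are *reversible*, and all others are *irreversible*.

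(R2) For each $c\ge1$ there is $\delta_c>0$ such that $\|q(\cdot|x,a)-q(\cdot|y,\varphi)\|\le1-\delta_c$ whenever $(x,a)\in K^\circ$, $y\sim x$ and $\omega(x),\omega(y)\le c$.

(R3) For each initial state there is $N<\infty$ such that, under all $\pi$ and $\gamma$, the expected number of periods with an irreversible pair is at most $N$.

There may be uncountably many regimes. In Sect. 4 we show that, after grouping periods, all these conditions hold in every finite system with common support.

The next lemma lets the controller act as if he were in another state of the same regime. Merging two trajectories by perturbing the noise is an idea from the theory of generalized couplings [9]. Here the perturbation must be made without knowing the law of the noise.

**Lemma 2** *Assume* (M1), (M2), (R1) *and* (R2). *For every $\epsilon>0$ there is an integer $L$ with the following property. Let $\pi$ be a strategy and $h$ a history ending in $x$, and let the actual state be $y\sim x$. During the next $L$ periods the controller can use only reversible pairs and generate, period by period, a virtual continuation of $h$, so that for every $\gamma$:*

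(i) *the law of the continuation is within $\epsilon$ of the law obtained by continuing $h$ under $\pi$ and $\gamma$;*

(ii) *the probability that all $L$ virtual pairs are reversible, but the final virtual and actual states differ, is at most $\epsilon(\omega(x)+\omega(y))$.*

*Proof* Choose $c\ge1$ with $3(1+\kappa/(1-\lambda))/c\le\epsilon/2$.

First consider one step, with $(x,a)\in K^\circ$, $y\sim x$ and $\omega(x),\omega(y)\le c$. Let the actual action $a'$ be drawn from $\varphi$, let $s$ be the disturbance, and put $y'=\Psi(y,a',s)$. Draw $x'$ given $y'$ according to a maximal coupling of $q(\cdot|y,\varphi)$ and $q(\cdot|x,a)$. Then draw $s'$ from the conditional law of $m$ given $\Psi(x,a,\cdot)=x'$.

If $s$ has law $m$, then so does $s'$, and $\Psi(x,a,s')=y'$ with probability at least $\delta_c$. If $s$ has law $b\in B$, the Cauchy–Schwarz inequality shows that this probability is at least $\delta:=\delta_c^2/C$. The law $b'$ of $s'$ then has density $E_m(\ell_b(s)|s')$ with respect to $m$. By the Jensen and Cauchy–Schwarz inequalities,

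$$\chi^2(b'\,\|\,b)\le\Big(\int\ell_b^4\,dm\Big)^{1/2}\Big(\int\ell_b^{-2}dm\Big)^{1/2}\le C.\tag{3}$$

Now let $x_t$ and $y_t$ be the virtual and actual states. The virtual action $a_t$ is drawn from $\pi$, given the virtual history. If $x_t=y_t$ and all virtual pairs up to $(x_t,a_t)$ are reversible, the controller uses $a_t$. Otherwise he uses $\varphi$.

Call period $t$ *active* if all these pairs are reversible, $x_t\ne y_t$, and $\omega(x_t),\omega(y_t)\le c$. In an active period the virtual disturbance is $s'$ with probability $\alpha$. In all other cases it is the true disturbance. By (R1), $x_t\sim y_t$ almost surely in active periods.

An active period makes the states meet with conditional probability at least $\alpha\delta$, and no later period is then active. So the expected number of active periods is at most $1/(\alpha\delta)$.

In such a period the conditional law of the virtual disturbance is $(1-\alpha)b_t+\alpha b'$. By (3), its relative entropy with respect to $b_t$ is at most $C\alpha^2$. The chain rule and convexity bound the relative entropy of the whole continuation by $C\alpha/\delta$. For small $\alpha$ this gives (i) with $\epsilon/2$.

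On the event in (ii), one of three kinds of period occurs at least $L/3$ times: active periods, periods with $\omega(y_t)>c$, or periods with $\omega(x_t)>c$. By Markov's inequality, (2) and (i), its probability is at most

$$\frac{3}{L\alpha\delta}+\frac\epsilon2\omega(y)+\frac\epsilon2\omega(x)+\frac\epsilon2 .$$

This proves (ii) for large $L$. □

Suppose that $0\le u\le1$, and fix $\pi$, $\eta$, $\epsilon'>0$ and the integer $L$ given by Lemma 2 for $\epsilon'$. Consider a continuation of a history $h$ over one block. It is *clean* if it is longer than $L$ and its first $L$ pairs are reversible. Its *score* is its last payoff if it is longer than $L$ and all its pairs are reversible, and is $0$ otherwise. Let $f_\gamma(h)$ be the expected score when $h$ is continued by $\pi$ and the successive laws in the block are given by $\gamma$.

We now define how the controller *plays a block from $h$*. Let $x$ be the last state of $h$ and $y$ the actual state.

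If $y\sim x$, he applies Lemma 2 for $L$ periods, or until the block ends. He then extends the virtual history using $\pi$ and the true disturbances. If the continuation is clean and the two states coincide after $L$ periods, he copies the virtual actions from then on. In a *real* block he copies them to the end. In a *rehearsal* he stops copying just before the first irreversible pair.

If $y\not\sim x$, he generates the virtual continuation from $\pi$ and the true disturbances and does not copy. Whenever he is not copying, he uses $\varphi$.

A *miss* occurs if $y\sim x$ and the continuation is clean, but the states do not coincide after $L$ periods. The following properties hold conditionally on the past.

(P1) The law of the virtual continuation is within $\epsilon'$ of its law under $\pi$ and $\gamma$.

(P2) If $y\sim x$, a miss has probability at most $\epsilon'(\omega(x)+\omega(y))$. The expected last actual payoff in the block is at least $f_\gamma(h)-\epsilon'(1+\omega(x)+\omega(y))$.

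(P3) A rehearsal does not change the actual regime. If $y\sim x$, a clean real block without a miss ends with equal actual and virtual states.

The second lemma shows that a strategy cannot time its irreversible moves to the starts of hidden blocks.

**Lemma 3** *Assume* (M1) *and* (R3). *Let the law of $\xi_t$ be an element of $B$ determined by $\chi_1,\dots,\chi_t$, and let $\pi$ be a strategy that does not observe these variables. The probability that one of the blocks $1,\dots,r$ is not clean is at most*

$$rL\eta+C^Lr^{3/4}(\eta LN)^{1/4}.$$

*Proof* A block has length at most $L$ with probability at most $L\eta$.

Let $E_t$ be the event that one of the periods $t,\dots,t+L-1$ has an irreversible pair. Conditioning on $\chi=\{\chi_s\}$ and using (R3), we get $\sum_tP(E_t)\le LN$.

Put $\mathcal F_t=\sigma(h_t,\chi_1,\dots,\chi_{t-1})$ and $p_t=P(E_t|\mathcal F_t)$. Let $\bar p_t$ be the probability of $E_t$ given $h_t$ when the next $L$ disturbances have law $m$. The Cauchy–Schwarz inequality gives

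$$P(E_t|\mathcal F_t,\chi)^2\le C^L\bar p_t,\qquad \bar p_t^{\,2}\le C^LP(E_t|\mathcal F_t,\chi).$$

Averaging the second inequality yields $\bar p_t^{\,2}\le C^Lp_t$. Hence $P(E_t|\mathcal F_t,\chi)\le C^Lp_t^{1/4}$.

The event $\{t\le T_r\}$ belongs to $\mathcal F_t$, and $\chi_t$ is independent of $\mathcal F_t$. By Hölder's inequality,

$$\sum_{t\ge1}P(t\le T_r,\ \chi_t=1,\ E_t)\le C^L\eta\,E\sum_{t=1}^{T_r}p_t^{1/4}\le C^L(\eta ET_r)^{3/4}(\eta LN)^{1/4}.$$

Since $\eta ET_r=r$, the result follows. □

**Theorem 1** *Assume* (A1)–(A3), (M1)–(M2) *and* (R1)–(R3). *For every $x\in X$ there is a number $v(x)$ such that $v^g_\tau(x)\to v(x)$ as $\tau\to\infty$, for every profile $g$. In particular,*

$$\lim_{n\to\infty}v_n(x)=\lim_{\beta\to1}v_\beta(x)=v(x).$$

*Proof* Fix the initial state and omit it from the notation. By (M2) and (2), truncating $u$ at $\pm k$ changes every expected stage payoff by at most $W/k$. We may therefore assume that $u$ is bounded, and then that $0\le u\le1$.

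Fix two profiles $g,g'$ and $\epsilon\in(0,1)$. It suffices to prove that

$$\liminf_{\tau'\to\infty}v^{g'}_{\tau'}\ge v^g_\tau-14\epsilon\quad\text{for all large }\tau.\tag{4}$$

*Choice of constants.* Take $M$ with $e_g(M)\le\epsilon$ and $(N+1)g(0)/M\le\epsilon$. Put $\theta_j=g(j/M)/M$, and choose $r\ge1$ with $\theta_r>0$ and $\sum_{j>r}\theta_j\le\epsilon$. Let $\epsilon'=\epsilon/(r(1+2W))$, and take the corresponding $L$.

Let $\tau$ be so large that the bound in Lemma 3, with $\eta=M/\tau$, is at most $\epsilon$. Choose $\pi$ with $\inf_\gamma J^g_\tau(\pi,\gamma)\ge v^g_\tau-\epsilon$.

Put $M'=\eta\tau'$ and $\theta'_k=g'(k/M')/M'$. For large $\tau'$ there are successive disjoint intervals $I_1,\dots,I_r$ of positive integers with $\sum_{k\in I_j}\theta'_k\ge(1-\epsilon)\theta_j$.

*The stretched strategy.* The controller privately generates blocks with parameter $\eta$. Independently, he draws one index $k_j\in I_j$ for each $j$, with probabilities proportional to $\theta'_k$.

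In block $0$ he follows $\pi$, which produces a history $h^1$. He plays every block $k\in I_j$ from $h^j$. Block $k_j$ is real, and the others are rehearsals. The virtual continuation made in block $k_j$ is called virtual block $j$, and appending it to $h^j$ gives $h^{j+1}$. In all remaining blocks he uses $\varphi$. Denote this strategy by $\pi'$, and fix $\gamma$.

*The virtual history.* Let $\hat P$ be the law that results if all virtual blocks are generated by $\pi$ from the true disturbances. By (P1), the actual joint law of the lengths, the indices and $h^{r+1}$ is within $r\epsilon'\le\epsilon$ of $\hat P$.

Under $\hat P$, condition on the indices and on the lengths of all blocks other than $0,k_1,\dots,k_r$. The virtual blocks still have independent geometric lengths. The law of each virtual disturbance is determined by the earlier lengths and the position in the current block. Extend the virtual history beyond block $r$ using $\pi$ and a fixed law in $B$. Then Lemmas 1 and 3 apply to it.

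Given all the lengths and indices, $\pi$ faces a deterministic sequence of laws. Its virtual payoff is therefore at least $v_\tau^g-\epsilon$.

Let $Z_j$ be the score of virtual block $j$, and $O_j$ the event that this block contains an irreversible pair. By (R3),

$$\sum_{j=1}^r\theta_j\hat P(O_j)\le N\theta_0\le\epsilon.\tag{5}$$

By Lemma 1, the last payoffs of virtual blocks $1,\dots,r$ have $\theta$-weighted expected sum at least $v^g_\tau-4\epsilon$. Using Lemma 3 and (5), we obtain

$$\sum_{j=1}^r\theta_j\hat EZ_j\ge v^g_\tau-6\epsilon.\tag{6}$$

*The actual payoff.* Let $D_j$ be the event that virtual blocks $1,\dots,j-1$ are clean and have no miss. On $D_j$, the last state of $h^j$ is the actual state at the end of the preceding real block (block $0$ if $j=1$). If it lies in $X^\circ$, the actual state stays in its regime until block $k_j$.

Block boundaries are independent of the disturbances, so (2) applies at those times. Lemma 3 and (P2) now give

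$$P(D_{r+1}^c)\le\epsilon+\epsilon+2Wr\epsilon'\le3\epsilon .$$

Let $k\in I_j$. On $D_{r+1}\setminus O_j$, the actual state at the start of block $k$ is in the regime of the last state of $h^j$. This is true also for $k>k_j$, because block $k_j$ has not changed the regime.

Let $U_k$ be the last actual payoff in block $k$, and let $\gamma^k$ be $\gamma$ shifted by $T_k$. Apply (P2) on the event that $D_j$ holds and the two regimes agree at the start of block $k$. This gives

$$EU_k\ge Ef_{\gamma^k}(h^j)-P(O_j)-4\epsilon.$$

The index $k_j$ is independent of $h^j$ and of all block lengths. Hence the $\theta'$-weighted average of $Ef_{\gamma^k}(h^j)$ over $I_j$ equals $Ef_{\gamma^{k_j}}(h^j)$, which is at least $\hat EZ_j-\epsilon$. The corresponding average of $EU_k$ is thus at least $\hat EZ_j-\hat P(O_j)-6\epsilon$.

By (5) and (6), $\sum_k\theta'_kEU_k\ge v^g_\tau-14\epsilon$. Lemma 1 gives

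$$J^{g'}_{\tau'}(\pi',\gamma)\ge v^g_\tau-14\epsilon-e_{g'}(M')$$

for every $\gamma$. This proves (4). □

*Example 2* (Irreversible investment) Let the state be $(z,i)\in\mathbb R\times\{1,\dots,l\}$, where $i$ denotes a technology. Let

$$z_{t+1}=\psi_{i_t}(z_t,a_t)+\xi_t,\qquad|\psi_i(z,a)|\le\lambda_0|z|+c_0,\quad\lambda_0<1.$$

The disturbances are Gaussian with unit variance and unknown means in a bounded interval. Mean distortions of this kind appear in [12, Sect. 5]. Ordinary actions are always available and leave $i$ unchanged. An investment is available when $i<l$ and raises $i$ if $\xi_t\ge0$.

Suppose that $|u|$ is bounded by a polynomial in $|z|$ and $|\xi|$. Then Theorem 1 applies with $\zeta(z,i)=i$ and $\omega(z,i)=c_1(1+|z|^p)$ for large $c_1$ and $p$. The ordinary actions give the reversible pairs.

*Remark 1* The proof uses the fact that the controller observes the disturbances but not their laws. It also needs the two-sided moment bound in (M2). It does not cover the payoffs equal to $-\infty$ that are allowed in the discounted theory of [12].

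## 4 Finite Models and the Common Support Condition

A model is *finite* if $X$, $A$ and $S$ are finite. The set $B$ may still be infinite. We call a state $x$ *recurrent* if, for some $\pi$ and $\gamma$, the process started at $x$ returns to $x$ with probability one.

The *$d$-step model* groups $d$ periods into one. Its actions are contingent plans for $d$ periods, its laws are products of $d$ elements of $B$, and its payoff is the average over these periods. The values $v^g_\tau$ of the original model and $v^g_{\tau/d}$ of the $d$-step model differ by $O(d/\tau)$.

The proof of the next lemma is the standard decomposition into end components [5].

**Lemma 4** *Let the model be finite, let $B$ be closed, and let all laws in $B$ have the same support. For some $d$, the $d$-step model satisfies* (M1)–(M2) *and* (R1)–(R3) *with constant $\omega$. Moreover, $X^\circ$ contains all recurrent states. Under $\varphi$, every state of the current regime is reached in one step with probability bounded away from zero.*

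*Proof* Delete the disturbances outside the common support. By compactness, there is $p>0$ with $b(s)\ge p$ for all $b\in B$ and $s\in S$. Conditions (M1) and (M2) follow.

A set of pairs defines a graph on $X$, with edges from $x$ to each $\Psi(x,a,s)$. Put $K_0=K$. Obtain $K_{i+1}$ from $K_i$ by deleting every pair $(x,a)$ that has a successor outside the strongly connected component of $x$ in the graph of $K_i$. The sequence stabilizes at a set $K_*$.

Let $N_i$ be the supremum of the expected number of periods with a pair outside $K_i$, so that $N_0=0$. Between such periods the process changes its component at most $|X|$ times. Each use of a pair in $K_i\setminus K_{i+1}$ changes the component with probability at least $p$. Hence

$$N_{i+1}\le N_i+|X|(N_i+1)/p,$$

and the expected number of pairs used outside $K_*$ is bounded.

Let $X^\circ$ consist of the states that have a pair in $K_*$. It is a union of closed strongly connected components of the graph of $K_*$. Take their cyclic classes as regimes. Let $d$ be a multiple of all their periods, so large that any two states of one regime are joined by a path of length $d$.

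Call a plan reversible if it uses only pairs in $K_*$ for every sequence of disturbances, and let $\varphi$ be uniform on the reversible plans. This gives (R1), (R2) and the last assertion. An irreversible plan uses a pair outside $K_*$ with probability at least $p^d$, which gives (R3).

Finally, let $x$ be recurrent, and consider the pairs used with positive probability before the first return to $x$. They form a strongly connected graph containing all their successors. None of them is ever deleted, so $x\in X^\circ$. □

For the converse we let two slow mechanisms compete, following Vigeral [20], Ziliotto [22] and Sorin and Vigeral [19]. One of the mechanisms goes back to Bewley and Kohlberg [3]. Our construction must also work for a minimizer who observes nothing and acts only through a prescribed set $B$.

**Lemma 5** *Let $S$ be finite, and suppose that two laws in $B$ have different supports. For every $\epsilon>0$ there are a finite model with payoffs in $\{0,1\}$ and an initial state such that*

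$$\liminf_nv_n\le\epsilon,\quad\limsup_nv_n\ge1-\epsilon,\quad\liminf_{\beta\to1}v_\beta\le\epsilon,\quad\limsup_{\beta\to1}v_\beta\ge1-\epsilon.$$

*Proof* Choose $b^0,b^1\in B$ and $s^*\in S$ with $b^0(s^*)=0<b^1(s^*)$. Let $c\le\min\{1/2,\epsilon/100\}$ be a power of $1/2$, and put $\alpha=c^4$.

*Signals and chance moves.* Choose $k$ with $(1-b^1(s^*))^k\le1/2$. The *signal* of a group of $k$ periods is $1$ if $s^*$ occurs in it, and $0$ otherwise. Under any $\gamma$, the signals of different groups are independent. By choosing $b^0$ or $b^1$ at random for each group, nature can give the signals any prescribed probabilities in $[0,1/2]$, keeping the groups independent. An upper bound for the expected payoff under such a random sequence is also an upper bound for the infimum over $\gamma$.

A *stage* consists of $2+r$ groups, where $2^{-r}\le\alpha^2$. At its start the controller chooses a bit $a$ and $r$ further bits, which are stored in the state. Denote the first two signals by $e$ and $e'$. Add the other $r$ signals modulo $2$ to the controller's $r$ bits.

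This is a jointly controlled lottery [1]. Either player can make the resulting bits uniform and independent of the past and of $(a,e,e')$. They generate the chance moves below, and each player will use this option in the strategy we prescribe for that player.

*The system.* Apart from the finite memory needed within a stage, there are eight states. The *high* states $H,D_1,D_2,E_1,E_2$ and the absorbing state $1^*$ have payoff $1$. The *low* state $O$ and the absorbing state $0^*$ have payoff $0$. The initial state is $H$. Transitions take place at the ends of stages.

- In $O$, if $a=e=1$, the next state is $0^*$. If $a\ne e$, it is $H$ with probability $c$. In all other cases it is $O$.
- In a high state with $e'=0$, each of the moves $D_1\to D_1$, $D_1\to D_2$, $D_2\to D_2$ has probability $\alpha$. The corresponding moves of $E_1,E_2$ have probability $\alpha^2$. All remaining probability goes to $H$.
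- In a high state with $e'=1$, the state $D_2$ moves to $O$ and $E_2$ moves to $1^*$. The other high states *restart*, moving to $D_1$ or $E_1$ with equal probabilities.

The payoff is constant during a stage, so we may measure time and discounting in stages.

Condition on the sequence of signals $e'$. Suppose that two consecutive stages with $e'=1$ are separated by $n$ other stages, and let $\varrho$ be the probability of a restart at the first of them. At the second, the probabilities of a move to $O$ from a high state and of a move to $1^*$ are, respectively,

$$\varrho\,n\alpha^n/2\quad\text{and}\quad\varrho\,n\alpha^{2n}/2.\tag{7}$$

Fix a horizon $t$. Let $n_\downarrow$ and $n_\uparrow$ be the expected numbers of moves from a high state to $O$ and from $O$ to $H$. Let $P_0$ and $P_1$ be the probabilities of absorption in $0^*$ and $1^*$ by that time. Then $n_\uparrow\le n_\downarrow\le n_\uparrow+1$. Fix an integer $l\ge1$.

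*A strategy for the controller.* At each stage let $a=1$ with probability $p=c^2\alpha^l$, independently. Put $s=p^2t$. In (7), treat the gaps $n>l$ and $n\le l$ separately. The gaps sum to at most $t$, so

$$n_\downarrow\le\alpha^{l+1}t+\alpha^{-l}P_1\le c^2(s+1)/p.$$

Consider a stage in $O$ at which $P(e=1)=z$. The probability of moving to $H$ is

$$c\,[p(1-z)+(1-p)z]\ge c\max\{p,z/2\},$$

and that of moving to $0^*$ is $pz$. Thus the expected time in $O$ is at most $n_\uparrow/(cp)$, and $P_0\le2pn_\uparrow/c$. For every $\gamma$ and $t$ we obtain

$$1-J_t\le n_\uparrow\Big(\frac1{cpt}+\frac{2p}c\Big)\le c\,(3+2s+1/s).\tag{8}$$

*A random sequence for nature.* Now put $p=\alpha^l$ and $s=p^2t$. Let $P(e=1)=p$ at every stage. Let $P(e'=1)=1/2$ at the multiples of $l+1$, and let $e'=0$ at other stages. All gaps in (7) are at least $l$, so $P_1\le pn_\downarrow$.

From a high state, the next two multiples of $l+1$ both have $e'=1$ with probability $1/4$. Hence the process leaves the high states within $2(l+1)$ stages with probability at least $l\alpha^l/8$. Each sojourn in them therefore has conditional expected length at most $32/p$.

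In $O$, the action $a$ leads to $H$ with probability at most $c(a+p)$ and to $0^*$ with probability $ap$. So $n_\uparrow\le c(P_0/p+pt)$. Since $p\le c$, it follows that $1+n_\uparrow\le c(2+s)/p$. For every strategy of the controller and every $t$,

$$J_t\le(1+n_\uparrow)\Big(\frac{32}{pt}+p\Big)\le c\,(34+s+64/s).\tag{9}$$

*Conclusion.* Take $t=p^{-2}$ in (8) and (9), with the respective values of $p$. Both right-hand sides are at most $100c\le\epsilon$.

The normalized discounted payoff is the mean of $J_t$ with weights $(1-\beta)^2t\beta^{t-1}$. If $1-\beta=p^2$, the mean of $1/s$ is $1$ and the mean of $s$ is at most $2$. So the same bounds hold for this payoff. Letting $l\to\infty$ completes the proof. □

We now obtain the main result.

**Theorem 2** *Let $S$ be finite and let $B\subset P(S)$ be non-empty and closed. The following statements are equivalent.*

(a) *All laws in $B$ have the same support.*

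(b) *In every finite model with these $S$ and $B$, $\lim_nv_n(x)$ exists for all $x$.*

(c) *In every such model, $\lim_{\beta\to1}v_\beta(x)$ exists for all $x$.*

*If* (a) *holds, the two limits are equal.*

*Proof* Under (a), apply Theorem 1 to the $d$-step model of Lemma 4. If (a) fails, Lemma 5 shows that (b) and (c) both fail. □

*Remark 2* Lemma 5 applies when $B$ has just two elements. If nature observed the history in that model, it would be a finite stochastic game and would have a uniform value by [14]. The oscillation therefore arises only because nature cannot observe the play.

## 5 Strategies That Do Not Depend on the Horizon

The stretched strategy in Theorem 1 uses the horizon to place its real blocks. We now let the observed disturbances determine how often blocks are real. The rule is of the Mertens–Neyman type [14], but it uses one potential function for all speeds. The smoothing of this function follows the extremal shift method [13].

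**Theorem 3** *Let the model be finite, let $B$ be closed, and let all laws in $B$ have the same support. If $x$ is recurrent, then for every $\epsilon>0$ there are a strategy $\pi^*$ and an integer $n_0$ such that*

$$J_n(x,\pi^*,\gamma)\ge v(x)-\epsilon\quad\text{for all }n\ge n_0\text{ and all }\gamma,$$

*where $v(x)=\lim_nv_n(x)$.*

*Proof* Pass to the $d$-step model of Lemma 4, and normalize so that $0\le u\le1$ and $\omega=1$. Let $\epsilon\le1/3$. Below, $O(\epsilon)$ is bounded by an absolute constant times $\epsilon$. It suffices to prove the assertion with $O(\epsilon)$ in place of $\epsilon$.

Let $g=1_{[0,1)}$. Choose an integer $r$ with $e_g(r)\le\epsilon$ and $(N+1)/r\le\epsilon$. Put $\epsilon'=\epsilon/r$ and take the corresponding $L$. For a large $n_1$, put $\eta=r/n_1$.

Let $\pi$ use $\varphi$ until the first period $t\ge L$ at which the state is $x$, and then start an $\epsilon$-optimal strategy for horizon $n_1$. By Lemma 4, the expected delay is bounded uniformly in $\gamma$ and $n_1$. Thus $\inf_\gamma J_{n_1}(x,\pi,\gamma)\ge v(x)-3\epsilon$ for large $n_1$.

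The first $L$ pairs used by $\pi$ are reversible. By Lemma 3, we can fix $n_1$ and then $\Lambda$ so that, in the setting of that lemma, blocks $0,\dots,r-1$ are all clean and of length at most $\Lambda$ with probability at least $1-\epsilon$.

*A finite automaton.* Let $\mathcal H$ consist of an absorbing element $\partial$ and all pairs $(j,h)$, where $0\le j<r$ and $h$ is a history of length at most $j\Lambda$. We call $j$ the level.

Given a word $w$ of disturbances, continue $h$ by $\pi$ along $w$. Let $f(w)$ be the vector of expected scores, with score $0$ at $\partial$. Let $Q(w)$ be the following transition matrix. The element $(j,h)$ moves to the extended history at level $j+1$ if the continuation is clean, has length at most $\Lambda$, and $j+1<r$. Otherwise it moves to $\partial$.

Let $D(w)$ be $Q(w)-I$ with the rows of level $j$ multiplied by $r-j$. Write $f_\gamma,Q_\gamma,D_\gamma$ for the expectations when $w$ has geometric length and laws given by $\gamma$.

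For a non-negative measure $\nu$ on level $j$, define

$$V_j(\nu)=\frac1{r+1-j}\inf_{\gamma_j,\dots,\gamma_{r-1}}\nu\big(f_{\gamma_j}+Q_{\gamma_j}f_{\gamma_{j+1}}+\dots+Q_{\gamma_j}\cdots Q_{\gamma_{r-2}}f_{\gamma_{r-1}}\big).$$

Put $V_r=0$ and ignore mass at $\partial$. For a measure $\nu$ on $\mathcal H$, let $V(\nu)$ be the sum of the $V_j$ evaluated at its restrictions to the levels. The function $V$ is Lipschitz, positively homogeneous and superadditive, and $0\le V\le1$ on $P(\mathcal H)$.

Let $\mu_0$ be the unit mass at $(0,x)$. As in (6), Lemma 1, (R3) and the choice of $n_1$ and $\Lambda$ give $V(\mu_0)\ge v(x)-O(\epsilon)$.

For $\nu$ on level $j$ and every $\gamma$, the definition implies

$$(r+1-j)V_j(\nu)\le\nu f_\gamma+(r-j)V_{j+1}(\nu Q_\gamma).$$

By superadditivity, for all $\nu\in P(\mathcal H)$ and $0\le\rho\le1/r$,

$$V(\nu+\rho\nu D_\gamma)\ge V(\nu)+\rho\,(V(\nu)-\nu f_\gamma).\tag{10}$$

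*Smoothing.* Using the Euclidean norm, put

$$\tilde V(\mu)=\max_{\nu\in P(\mathcal H)}\big[V(\nu)-|\mu-\nu|^2/(2\sigma)\big].$$

Then $V\le\tilde V\le1$ on $P(\mathcal H)$. Let $c$ denote constants that depend only on $\mathcal H$ and $r$. Since $V$ is Lipschitz, a maximizer $\nu$ satisfies $|\mu-\nu|\le c\sigma$.

Put $\mu'=\mu+\rho\mu D(w)$ and $\nu'=\nu+\rho\nu D_\gamma$. Since $ED(w)=D_\gamma$,

$$E|\mu'-\nu'|^2\le|\mu-\nu|^2+c\rho\sigma^2+c\rho^2.$$

Using $\nu'$ in the definition of $\tilde V(\mu')$ and applying (10), we get

$$E\tilde V(\mu')\ge\tilde V(\mu)+\rho\big(\tilde V(\mu)-\mu f_\gamma-c\sigma-c\rho/\sigma\big).\tag{11}$$

Fix $\sigma$, and then $s_0\ge\max\{r,2+4/\epsilon\}$, so that $c\sigma+c/(\sigma s_0^2)\le\epsilon$.

*Choice of speed.* Suppose first that $w_k$ is the true word of disturbances in block $k$. Define

$$\rho_k=s_k^{-2},\qquad\mu_{k+1}=\mu_k+\rho_k\mu_kD(w_k),\qquad F_k=\mu_kf(w_k),$$

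$$\Delta_k=F_k-\tilde V(\mu_k)+3\epsilon,\qquad s_{k+1}=\max\{s_0,s_k+\Delta_k\}.$$

As $|\Delta_k|\le2$, we have

$$\frac1{s_k}-\frac1{s_{k+1}}\ge\frac1{s_k}-\frac1{s_k+\Delta_k}\ge\rho_k(\Delta_k-\epsilon).$$

Put $Y_k=\tilde V(\mu_k)-1/s_k$. For every $\gamma$, (11) gives

$$E(Y_{k+1}-Y_k\,|\,w_0,\dots,w_{k-1})\ge\epsilon\rho_k.$$

Since $|Y_k|\le1$, it follows that $E\sum_k\rho_k\le2/\epsilon$. Also, $E\tilde V(\mu_k)\ge V(\mu_0)-\epsilon$.

The expected number of indices with $s_k=s_0$ is thus at most $2s_0^2/\epsilon$. Summing the inequalities $s_{k+1}-s_k\le\Delta_k+2\cdot1_{\{s_{k+1}=s_0\}}$, we obtain, for every integer $M$,

$$\sum_{k<M}EF_k\ge M\,(V(\mu_0)-4\epsilon)-4s_0^2/\epsilon.\tag{12}$$

*The strategy $\pi^*$.* The controller keeps an element $Z_k\in\mathcal H$, starting with $Z_0=(0,x)$. If $Z_k=(j,h)$, he plays block $k$ from $h$ and makes it real with probability $\rho_k(r-j)$.

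After a real block, he updates $Z_k$ from the virtual continuation by the rule of the automaton, and records the virtual word as $w_k$. After a rehearsal, he keeps $Z_k$ and records the true word. At $\partial$ he uses $\varphi$ and records the true word.

Suppose that all continuations were generated from the true disturbances. Then $\mu_k$ would be the conditional law of $Z_k$ given the earlier words, and $EF_k$ would equal $Ef_{\gamma^k}(Z_k)$. There are at most $r$ real blocks, so by (P1) the actual law of $\{(Z_k,w_k)\}$ is within $r\epsilon'=\epsilon$ of this ideal law.

By (P2), a miss occurs in some real block with probability at most $2\epsilon$. Until that happens, (P3) shows that the actual state is in the regime of the last state of $Z_k$, whenever the latter lies in $X^\circ$. If it does not, the score is $0$.

Hence, by (P2), the expected last actual payoff in block $k$ is at least $EF_k-O(\epsilon)$, where $EF_k$ is computed under the ideal law. Now (12) and Lemma 1, applied with $M=\eta n$, give $J_n(x,\pi^*,\gamma)\ge v(x)-O(\epsilon)$ for all large $n$, uniformly in $\gamma$. □

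Recurrence cannot be omitted. The following example is in the spirit of the results of Sorin [18] and Flesch et al. [6] on the Big Match.

*Example 3* Let $S=\{0,1\}$ and $p_t=P(\xi_t=1)\in[9/20,11/20]$. Put $y_t=20\xi_t-10$, so that $Ey_t\in[-1,1]$. The state records $y_0$ and an indicator $i_t$. From period $1$ on, the controller may switch $i_t$ from $0$ to $1$, irreversibly. The payoff is $0$ at $t=0$ and $\big(i_t-(1+y_0)/2\big)y_t$ at $t\ge1$.

Suppose that the horizon $n$ is known. With probability $2/5$ the controller switches at once. Otherwise he switches when $n^{-1}\sum_{1\le s<t}y_s$ first reaches $3/5$.

Put $S_t=n^{-1}\sum_{1\le s<t}Ey_s$. The observed sums differ from $S_t$ by $o(1)$ in probability, uniformly in $t\le n$ and $\gamma$. Let $\sigma$ be the switching time, or $n$ if there is none. The expected payoff is

$$E(S_n-S_\sigma)-\tfrac12(1+Ey_0)S_n,$$

which is affine in $Ey_0$.

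- If $Ey_0=1$, it is at least $-9/25-o(1)$.
- If $Ey_0=-1$ and $\max_tS_t<11/20$, the threshold is reached with probability $o(1)$. The payoff is at least $-2/5-o(1)$.
- If $Ey_0=-1$ and $\max_tS_t\ge11/20$, then $S_n\ge0$, so an immediate switch loses nothing. A later switch leaves at most $(2/5+o(1))n$ periods, so the same bound holds.

Hence $\lim_nv_n\ge-2/5$.

Now fix any strategy, and let $z$ be its probability of ever switching when $p_t=11/20$ for all $t$. Against this sequence, $J_n\to z-1$.

Next take $p_0=9/20$, $p_t=11/20$ for $1\le t\le T$, and $p_t=9/20$ afterwards. Changing $p_0$ alters probabilities by at most $1/10$. So $\lim_nJ_n\le1/10-z+o(1)$ as $T\to\infty$.

Since $\min\{z-1,1/10-z\}\le-9/20$, no strategy guarantees more than $-9/20$ at all long horizons. This is strictly less than the limit value.

## References

1. Aumann RJ, Maschler M (1995) Repeated games with incomplete information. MIT Press, Cambridge
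2. Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive routing. J Comput Syst Sci 74:97–114
3. Bewley T, Kohlberg E (1978) On stochastic games with stationary optimal strategies. Math Oper Res 3:104–125
4. Chatterjee K, Lurie D, Saona R, Ziliotto B (2026) Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480
5. de Alfaro L (1997) Formal verification of probabilistic systems. PhD thesis, Stanford University
6. Flesch J, Laraki R, Perchet V (2018) Approachability of convex sets in generalized quitting games. Games Econ Behav 108:411–431
7. González-Trejo JI, Hernández-Lerma O, Hoyos-Reyes LF (2003) Minimax control of discrete-time stochastic systems. SIAM J Control Optim 41:1626–1659
8. Grand-Clément J, Petrik M, Vieille N (2023) Beyond discounted returns: robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618
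9. Hairer M, Mattingly JC, Scheutzow M (2011) Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. Probab Theory Relat Fields 149:223–259
10. Hansen LP, Sargent TJ (2008) Robustness. Princeton University Press, Princeton
11. Iyengar GN (2005) Robust dynamic programming. Math Oper Res 30:257–280
12. Jaśkiewicz A, Nowak AS (2011) Stochastic games with unbounded payoffs: applications to robust control in economics. Dyn Games Appl 1:253–279
13. Krasovskii NN, Subbotin AI (1988) Game-theoretical control problems. Springer, New York
14. Mertens JF, Neyman A (1981) Stochastic games. Int J Game Theory 10:53–66
15. Renault J (2012) The value of repeated games with an informed controller. Math Oper Res 37:154–179
16. Shapiro A, Li Y (2024) Distributionally robust stochastic optimal control. arXiv:2406.05648
17. Sorin S (1984) "Big Match" with lack of information on one side (Part I). Int J Game Theory 13:201–255
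18. Sorin S (1985) "Big Match" with lack of information on one side (Part II). Int J Game Theory 14:173–204
19. Sorin S, Vigeral G (2015) Reversibility and oscillations in zero-sum discounted stochastic games. J Dyn Games 2:103–115
20. Vigeral G (2013) A zero-sum stochastic game with compact action sets and no asymptotic value. Dyn Games Appl 3:172–186
21. Wang S, Si N (2026) Non-rectangular average-reward robust MDPs: optimal policies and their transient values. arXiv:2603.00945
22. Ziliotto B (2016) Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. Ann Probab 44:1107–1133
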